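# Complementarity in two-good monopoly pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theorem of Kleiner and Manelli (2019) holds whether or not the monopolist's objective comes from a prior. We show that a prior restricts how the value of the program depends on the supplies. For two goods and one additive buyer, we find the sharp bound on the ratio of the goods' shadow prices, given the supplies and the range of the buyer's relative valuations. We also characterize, up to a universal factor, the limits of rescaled revenue functions. The function $\sqrt{s_1s_2}$ is such a limit and $\min\{s_1,s_2\}$ is not.

---

A monopolist's optimal revenue is a production function whose inputs are the quantities she can deliver. These inputs may be complements even when the buyer's preferences are additive, because one good helps to screen the valuation of another. With correlated valuations, two goods sold jointly can earn an arbitrarily large multiple of what they earn separately (Hart and Nisan 2019). Daskalakis, Deckelbaum, and Tzamos (2017), henceforth DDT, show that the seller's program is dual to a transportation problem. Kleiner and Manelli (2019), henceforth KM, derive this duality from a theorem of Gretsky, Ostroy, and Zame (2002) by varying the right side of the feasibility constraint, which is where the supplies enter. They observe that any signed measure may serve as the objective. Which production functions arise in this way, and does it matter whether the measure comes from a prior?

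We answer these questions for two goods. Signed measures generate every non-negative, concave, Lipschitz function with constant returns. Priors obey a square-root law: multiplying the supply of a suitably chosen good by $\lambda\ge1$ multiplies revenue by at least $\sqrt{\lambda/6}$. The exponent is sharp, and a two-sided form of this law is, up to a universal factor, the only further restriction. The main step is an identity between processing a menu from its cheapest option and from its most expensive one. Below we describe the environment, collect preliminaries, bound the shadow prices, characterize the revenue functions, and close with comments.

First, we describe the environment. The buyer's valuation $x\in X=[0,1]^2$ is distributed according to a Borel probability measure $P$, the prior. The seller has supplies $s=(s_1,s_2)$. A *menu for $s$* is a compact set of options $(q,t)$, with $\mathbf 0\le q\le s$ and $t\ge0$, that contains $(\mathbf 0,0)$. The buyer maximizes $q\cdot x-t$ and breaks ties in favor of the highest price. (These conventions do not affect optimal revenue; see Hart and Reny 2015.) The *revenue function* $V_P(s)$ is the supremum of the expected payment over menus for $s$.

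Menus can be scaled, and the Minkowski sum of menus for $s$ and $s'$ is a menu for $s+s'$ that earns the sum of their revenues. Hence $V_P$ is non-decreasing, homogeneous of degree one, superadditive, and concave. Unless stated otherwise, supplies are strictly positive. A *shadow price vector* at $s$ is a supergradient $p$ of $V_P$ at $s$. By homogeneity, $p\cdot s=V_P(s)$.

When $P$ has a continuous, differentiable density with bounded derivative, there is a signed measure $\mu$ such that

$$V_P(s)=\max\big\{\langle\mu,u\rangle:\ u\in\mathcal U,\ \ u(x)-u(y)\le s_1|x_1-y_1|+s_2|x_2-y_2|\ \ \forall x,y\in X\big\},\tag{1}$$

where $\mathcal U$ is the cone of continuous, non-decreasing, convex functions with $u(\mathbf 0)=0$. This is KM's parametrized program. If $\gamma$ solves their dual at $s=(1,1)$, then weak and strong duality show that $p_i=\int|x_i-y_i|\,d\gamma$ defines a shadow price vector.

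For an arbitrary $\mu$, the value of (1) has almost no further structure. Let $W$ be non-negative, concave, Lipschitz, and homogeneous of degree one on $\mathbb R^2_+$. Let $\nu$ be minus the second derivative of $z\mapsto W(z,1-z)$, a finite positive measure on $(0,1)$. Then

$$W(s)=W(1,0)s_1+W(0,1)s_2+\int\min\{(1-z)s_1,zs_2\}\,d\nu(z).$$

Define $\mu$, up to an irrelevant atom at the origin, by

$$\langle\mu,u\rangle=W(1,0)u(1,0)+W(0,1)u(0,1)+\int\big[u(1-z,0)+u(0,z)-u(1-z,z)\big]\,d\nu(z).$$

For feasible $u$, monotonicity and the constraint bound the bracket by $\min\{(1-z)s_1,zs_2\}$. Thus $\langle\mu,u\rangle\le W(s)$, with equality for $u(x)=\max\{s_1x_1,s_2x_2\}$. The value of (1) is therefore $W$.

Second, we collect some preliminaries. We allow $P$ to be any finite positive measure with bounded support in $\mathbb R^2_+$. Normalizing its mass and the unit of money only multiplies $V_P$ by a constant and leaves the ratios $x_2/x_1$ unchanged. Since prices are non-negative,

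$$\max\{V_P,V_Q\}\le V_{P+Q}\le V_P+V_Q.\tag{2}$$

For $a_1,a_2>0$, a change of units shows that $s\mapsto V_P(a_1s_1,a_2s_2)$ is the revenue function of the image of $P$ under $x\mapsto(a_1x_1,a_2x_2)$.

By Hart and Nisan (2025), Theorem A, any two priors satisfy $|\sqrt{V_P(1,1)}-\sqrt{V_Q(1,1)}|\le\sqrt{d(P,Q)}$, where $d$ is the Wasserstein distance for $\|\cdot\|_1$. Hence moving each valuation by at most $\varepsilon$ in each coordinate changes $\sqrt{V_P(s)}$ by at most $\sqrt{\varepsilon(s_1+s_2)}$. We may thus approximate any prior by one with finite support, or by one with a smooth density.

We use three facts about finite concave functions on an open convex set (Rockafellar 1970).

- Pointwise convergence is uniform on compact sets, and a pointwise bounded sequence has a convergent subsequence (Theorems 10.8 and 10.9).
- At a point where the limit is differentiable, the supergradients of the sequence converge to its gradient (Theorem 24.5).
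- Every supergradient at $s$ lies in the closed convex hull of the limits of gradients at points tending to $s$ (Theorem 25.6).

Call a function on $(0,\infty)^2$ *attainable* if it is a pointwise limit of positive multiples of revenue functions. Requiring smooth densities gives the same class. By the facts above, the class is closed under limits, under rescaling either supply, and under exchanging the goods. By (2), given finitely many attainable functions, some attainable function lies between their maximum and their sum.

To a sequence of allocations $q^0=\mathbf 0,q^1,\dots,q^n$ we associate the lines and upper envelopes

$$\ell_k(\theta)=q^k_1+q^k_2\theta,\qquad h_k=\max\{\ell_0,\dots,\ell_k\}.$$

A buyer with $x_2/x_1=\theta$ values $q^k$ at $x_1\ell_k(\theta)$.

Third, we bound the shadow prices. Suppose a unit of good 2 is never worth more than $\beta$ units of good 1 to the buyer. It may be worth more to the seller, who also uses it for screening. The next theorem gives the exact supremum of this premium.

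**Theorem 1.** *Let $0\le\alpha\le\beta<\infty$, and suppose that $\alpha x_1\le x_2\le\beta x_1$ almost surely. Then every shadow price vector $p$ at $s\in(0,\infty)^2$ satisfies*

$$p_2\le c\,p_1,\qquad\text{where}\quad c=\beta+\max\{s_1/s_2-\alpha,\,0\}.\tag{3}$$

*For every $s$ and every $\alpha<\beta$, no smaller constant is valid for all such priors, even among those with smooth densities.*

For instance, if a prior satisfying DDT's assumptions has $x_2\le x_1$ almost surely, then horizontal movement accounts for at least one third of the cost of every dual solution.

It suffices to prove (3) for priors with finite support. Indeed, approximation within the cone then gives (3) wherever $V_P$ is differentiable. Since $c$ is continuous in $s$ and (3) is linear in $p$, it extends to all supergradients.

By homogeneity, let $s=(r,1)$. With finite support the seller solves a finite linear program, so an optimal menu exists. Applying the following lemma to it gives $V_P(r+c\varepsilon,1-\varepsilon)\ge V_P(r,1)$, and therefore $cp_1-p_2\ge0$.

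**Lemma 1.** *Fix a menu for $(r,1)$ and finitely many types with $\alpha x_1\le x_2\le\beta x_1$. For all small $\varepsilon>0$ there is a menu for $(r+c\varepsilon,1-\varepsilon)$ under which each of these types pays at least as much.*

*Proof of Lemma 1.* The type $\mathbf 0$ pays nothing, so assume that every type has $x_1>0$ and $\theta=x_2/x_1\in J=[\alpha,\beta]$. Keep only the null option and the options the types choose. Number them $(q^k,t^k)$, $k=0,\dots,n$, with the null option first and prices non-decreasing. Let

$$I_k=\{\theta\in J:\ell_k(\theta)=h_k(\theta)\}.$$

If option $k$ is optimal for $x$, then $x_1[\ell_k(\theta)-\ell_j(\theta)]\ge t^k-t^j\ge0$ for all $j\le k$. Thus

$$\text{option $k$ is optimal for $x$}\ \Longrightarrow\ x_2/x_1\in I_k.\tag{4}$$

In particular, $I_k$ is a non-empty interval $[\alpha_k,\beta_k]$. Call $k\ge1$ *low* if $q_2^k=0$, *high* if $q_2^k=1$, and *interior* otherwise. All slopes lie in $[0,1]$, so $\alpha_k=\alpha$ when $k$ is low and $\beta_k=\beta$ when $k$ is high.

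Let $\mathcal G$ be the set of continuous, convex, piecewise affine functions on $J$ with slopes in $[0,1]$. For $g\in\mathcal G$ and $k\ge1$, define an affine function $L_kg$ on $\mathbb R$ as follows.

- If $k$ is low, $L_kg(\theta)=g(\beta_k)$.
- If $k$ is high, $L_kg(\theta)=g(\alpha_k)+\theta-\alpha_k$.
- If $k$ is interior, $L_kg$ agrees with $g$ at $\alpha_k$ and $\beta_k$. It is constant if these points coincide.

Let $T_kg$ equal $L_kg$ on $I_k$ and $g$ on $J\setminus I_k$. Then $T_k$ maps $\mathcal G$ into itself, preserves the pointwise order, and commutes with the addition of constants. Moreover, $T_kg\ge g$ and $T_kh_k=h_k$.

For $g,f\in\mathcal G$, define

$$B(g,f)=g(\beta)+f(\beta)-\int_Jg'f'\,d\theta.$$

We claim that

$$B(T_kg,f)=B(g,T_kf).\tag{5}$$

By direct computation, $B(T_kg,f)+\int_{J\setminus I_k}g'f'\,d\theta$ equals

$$\begin{cases}
g(\beta)+f(\beta)&\text{if $k$ is low},\\[2pt]
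g(\alpha_k)+f(\alpha_k)+\beta-\alpha_k&\text{if $k$ is high},\\[2pt]
g(\beta)+f(\beta)-\dfrac{[g(\beta_k)-g(\alpha_k)][f(\beta_k)-f(\alpha_k)]}{\beta_k-\alpha_k}&\text{if $k$ is interior},
\end{cases}$$

where the fraction is zero if $\alpha_k=\beta_k$. Each expression is symmetric in $g$ and $f$, as is $B$. This proves (5).

We now apply the operators in both orders. Set

$$g_0=0,\quad g_k=T_kg_{k-1},\qquad\qquad f_n(\theta)=\theta,\quad f_{k-1}=T_kf_k.$$

By (5), $B(g_k,f_k)$ does not depend on $k$. Comparing $k=0$ with $k=n$ gives

$$f_0(\beta)=\beta+g_n(\alpha).\tag{6}$$

Next we show that $g_n(\alpha)\le\max\{r-\alpha,0\}$. The functions $g_k$ vanish before the first high index, and $g_k(\alpha)$ changes only at low indices. So $g_n(\alpha)=0$ unless some low index follows a high one. In that case, let $m$ be the first high index. Then $g_m(\theta)\le\theta-\alpha\le h_m(\theta)-\alpha$. By induction, $g_k\le T_k(h_k-\alpha)=h_k-\alpha$ for all $k>m$. At the last low index $k$ we have $\alpha\in I_k$, and so

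$$g_n(\alpha)=g_k(\alpha)\le h_k(\alpha)-\alpha=q_1^k-\alpha\le r-\alpha.$$

In either case, (6) yields

$$\theta=f_n(\theta)\le f_{n-1}(\theta)\le\dots\le f_0(\theta)\le c\qquad\forall\theta\in J.\tag{7}$$

The functions $f_k$ tell us how to modify the menu. Let $v^0=\mathbf 0$, and for $k\ge1$ define $v^k\in\mathbb R^2$ by

$$v^k_1+v^k_2\theta=c-L_kf_k(\theta).$$

The right side equals $c-f_{k-1}(\theta)$ on $I_k$. The new menu consists of the options $(q^k+\varepsilon v^k,t^k)$.

To check feasibility, note that $v_2^k\in[-1,0]$, with $v_2^k=0$ if $k$ is low and $v^k_2=-1$ if $k$ is high. For any $\theta\in I_k$ we have $v_1^k=c-f_{k-1}(\theta)-v_2^k\theta$, which lies in $[0,c]$ by (7). For small $\varepsilon$ we therefore have a menu for $(r+c\varepsilon,1-\varepsilon)$.

To check payments, suppose type $x$ chose option $k$, and let $j<k$. A strict preference for $k$ over $j$ survives when $\varepsilon$ is small. If $x$ was indifferent, then both options were optimal, and $\theta\in I_j\cap I_k$ by (4). Then (7) gives $v^k\cdot x\ge v^j\cdot x$, including when $j=0$. Thus $x$ still weakly prefers $k$ to every earlier option. Some option with index at least $k$ is optimal, and $x$ pays at least $t^k$. $\square$

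The sharpness of (3) requires examples. For $\theta_1,\dots,\theta_n\ge0$, define

$$G(s)=\max_{\mathbf 0\le q^1,\dots,q^n\le s}\ \sum_{k=1}^n\Delta_k,\qquad\text{where}\quad\Delta_k=h_k(\theta_k)-h_{k-1}(\theta_k).$$

The next lemma is a limiting form of the construction in Hart and Nisan (2019), Proposition 7.1.

**Lemma 2.** *Let $P_M$ put mass $M^{-k}$ on $M^k(1,\theta_k)$ for $k=1,\dots,n$. Then $V_{P_M}\to G$ pointwise as $M\to\infty$.*

*Proof of Lemma 2.* Take allocations attaining $G(s)$. For each $k$ with $\Delta_k>0$, offer $q^k$ at the price $M^k\Delta_k$. Such a type $k$ weakly prefers this option to every earlier one, and for large $M$ the later ones cost more. Hence $V_{P_M}(s)\ge G(s)$ for large $M$.

Conversely, let $(q^k,t^k)$ be the choice of type $k$ from any menu. Then $t^j\le CM^j$, where $C=s_1+s_2\max_k\theta_k$. Comparing option $k$ with an option $j<k$ that attains $h_{k-1}(\theta_k)$ gives $M^{-k}t^k\le\Delta_k+C/M$. Hence $V_{P_M}(s)\le G(s)+nC/M$. $\square$

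If $s_1/s_2\le\alpha$, take $n=1$ and $\theta_1=\beta$, so that $G$ has gradient $(1,c)$. Otherwise, fix $0<d<s_1/s_2-\alpha$ and an integer $m$ with $\delta=d/m\le\beta-\alpha$. Let the sequence consist of $\beta$ followed by $m$ repetitions of the pair $\alpha,\alpha+\delta$. Since

$$\sum_k\Delta_k=h_n(\theta_n)+\sum_{k<n}\big[h_k(\theta_k)-h_k(\theta_{k+1})\big]\tag{8}$$

and the slopes of $h_k$ lie in $[0,s_2]$, we have $G(s)\le s_1+(\beta+d)s_2$.

For the reverse inequality, take $q^{2j+1}=s_2(j\delta,1)$ for $0\le j\le m$, and $q^{2j}=s_2(\alpha+j\delta,0)$ for $1\le j\le m$. Then $\Delta_1=\beta s_2$, and $\Delta_k=\delta s_2$ for $k>1$. Raising the last allocation to $s$ adds $s_1-ds_2$, for a total of $s_1+(\beta+d)s_2$.

The same computation applies at all nearby supplies, so $\nabla G(s)=(1,\beta+d)$. In both cases, replace the atoms of $P_M$ by smooth densities inside the cone, close enough to preserve the convergence in Lemma 2. The shadow price vectors at $s$ converge to $\nabla G(s)$. Since $\beta+d$ may be arbitrarily close to $c$, Theorem 1 is proved.

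Fourth, we drop the restriction on the support and characterize the attainable functions.

**Theorem 2.** *(i) Every attainable function $W$, and in particular every two-good revenue function, satisfies*

$$W(s)\le\sqrt{\frac{3}{2\lambda+1}}\;W(\lambda s_1,s_2)+\sqrt{\frac{3}{2\lambda'+1}}\;W(s_1,\lambda's_2)\tag{9}$$

*for all $s\in(0,\infty)^2$ and all $\lambda,\lambda'\ge1$.*

*(ii) The function $\sqrt{s_1s_2}$ is attainable.*

*(iii) If $W:(0,\infty)^2\to\mathbb R_+$ is non-decreasing, is homogeneous of degree one, and satisfies (9), then there is an attainable $W'$ with $W\le W'\le100\,W$.*

Setting $\lambda=\lambda'$ in (9) gives the square-root law stated in the introduction, and (ii) shows that its exponent cannot be raised. No non-zero attainable function is bounded in each supply separately. This excludes perfect complements, and every CES function with positive weights and elasticity of substitution below one.

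To prove (i), it suffices to consider $W=V_P$. Fix $s$ and write $P=P_1+P_2$, where $P_1$ is the restriction of $P$ to $\{s_2x_2\le s_1x_1\}$. Let $\psi(\lambda)=V_{P_1}(\lambda s_1,s_2)$, and let $p$ be a shadow price vector of $V_{P_1}$ at $(\lambda s_1,s_2)$. Apply Theorem 1 with $\alpha=0$ and $\beta=s_1/s_2$. Wherever the concave function $\psi$ is differentiable,

$$\psi(\lambda)=\lambda p_1s_1+p_2s_2\le(2\lambda+1)p_1s_1=(2\lambda+1)\psi'(\lambda).$$

Hence $\psi(\lambda)/\sqrt{2\lambda+1}$ is non-decreasing, and $V_{P_1}(s)\le\sqrt{3/(2\lambda+1)}\,V_{P_1}(\lambda s_1,s_2)$. The same argument applies to $P_2$ with the goods exchanged. Now (2) gives (9).

For (ii) and (iii) we use an attainable function $E$, constructed in Lemma 3 below, such that for every integer $m\ge1$

$$E(s)\le\frac{s_1}{m}+\frac{(m-1)s_2}{2},\qquad\text{with equality if }\ s_1=\frac{m^2s_2}{2}.\tag{10}$$

Let $z=\sqrt{2s_1/s_2}$. The choices $m=1$ and $m=\lceil z\rceil$ give $E(s)\le\min\{s_1,zs_2\}$. If $z\ge2$, monotonicity gives $E(s)\ge(\lfloor z\rfloor-\frac12)s_2\ge zs_2/2$. If $z\le2$, it gives $E(s)\ge E(s_1,s_1/2)=3s_1/4$. Therefore

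$$\tfrac12\min\{s_1,\sqrt{2s_1s_2}\}\le E(s)\le\min\{s_1,\sqrt{2s_1s_2}\}.\tag{11}$$

For $z\ge2$ the same bounds give $|E(s)-\sqrt{2s_1s_2}|\le3s_2/2$. So $E(s_1/(2\varepsilon),\varepsilon s_2)\to\sqrt{s_1s_2}$ as $\varepsilon\to0$, which proves (ii).

To prove (iii), let

$$W^+(s)=\inf_{\lambda\ge1}\frac{W(\lambda s_1,s_2)}{\sqrt\lambda},\qquad W^-(s)=\inf_{\lambda\ge1}\frac{W(s_1,\lambda s_2)}{\sqrt\lambda}.$$

Both functions are at most $W$, and (9) implies $W\le\sqrt6\max\{W^+,W^-\}$. The function $\phi(y)=W^+(y,1/y)=\inf_{y'\ge y}W(y',1/y')$ is non-decreasing, and $\phi(y)/y=W^+(1,y^{-2})$ is non-increasing. So $\phi$ is continuous, and it is either identically zero or positive.

Suppose $\phi$ is positive. Fix $R>1$ and set $y_0=1/R$. Given $y_k<R$, let $y_{k+1}$ be the smallest $y\in(y_k,R]$ such that

$$\phi(y)\ge2\phi(y_k)\qquad\text{and}\qquad\frac{\phi(y)}{y}\le\frac{\phi(y_k)}{2y_k},$$

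or $y_{k+1}=R$ if there is none. After finitely many steps, $y_K=R$. Define $e_k(y)=\phi(y_k)\min\{y/y_k,1\}$, and note that $e_k\le\phi$.

Let $y\in[y_k,y_{k+1}]$. By continuity, the two displayed inequalities are not both strict at $y_{k+1}$. If the first is not, then $\phi(y)\le2e_k(y)$. If the second is not, then $\phi(y)\le2e_{k+1}(y)$. Moreover, comparison with geometric series bounds each of $\sum_{j\le k}e_j(y)$ and $\sum_{k<j<K}e_j(y)$ by $2\phi(y)$. Thus, on $[1/R,R]$,

$$\phi/2\le\max_je_j\qquad\text{and}\qquad\sum_je_j\le5\phi.$$

By (11), the attainable function $\phi(y_j)E(s_1/y_j,\,y_js_2/2)$ lies between $e_j(y)/2$ and $e_j(y)$ at $s=(y,1/y)$. Hence some attainable function lies between $W^+/4$ and $5W^+$ on the sector $R^{-2}\le s_1/s_2\le R^2$. This is trivially true also when $\phi=0$, and the same holds for $W^-$.

Combining the two functions gives an attainable function between $W/(4\sqrt6)$ and $10W$ on the sector. Multiply it by $10>4\sqrt6$, let $R\to\infty$, and pass to a convergent subsequence. This proves (iii). Only the construction of $E$ is left.

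**Lemma 3.** *Some attainable function satisfies (10).*

*Proof of Lemma 3.* Let $\delta=n^{-2}$. Let $G_n$ be the function of Lemma 2 for the sequence that makes $n^3$ passes through $\delta,2\delta,\dots,n\delta$. We regard lines and envelopes as functions of $z=\theta/\delta\in\mathbb R$. Write $h_{j,i}$ for the envelope after step $i$ of pass $j$, and set $H_j=h_{j,n}=h_{j+1,0}$ and $H_0=0$. These functions are convex, with slopes in $[0,\delta s_2]$. The terms of the objective are $\Delta_{j,i}=h_{j,i}(i)-h_{j,i-1}(i)$. Fix $m\le n$.

We begin with the upper bound. By convexity, $mh_{j,i}(i)\le h_{j,i}(i+1-m)+(m-1)h_{j,i}(i+1)$. Since $H_{j-1}\le h_{j,i-1}\le h_{j,i}\le H_j$,

$$m\Delta_{j,i}\le H_j(i+1-m)-H_{j-1}(i)+(m-1)\big[h_{j,i}(i+1)-h_{j,i-1}(i)\big].$$

Summing over $i=1,\dots,n$ gives

$$\begin{aligned}
m\sum_i\Delta_{j,i}&\le\sum_i\big[H_j(i)-H_{j-1}(i)\big]+\sum_{l=1}^{m-1}\big[H_j(1-l)-H_{j-1}(1)+H_j(n+1)-H_j(n+1-l)\big]\\
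&\le\sum_i\big[H_j(i)-H_{j-1}(i)\big]+(m-1)\big[H_j(1)-H_{j-1}(1)\big]+\delta s_2\frac{m(m-1)}2.
\end{aligned}$$

The first line telescopes the bracket and shifts the index in $H_j(i+1-m)$. The second uses the bounds on the slopes. Now sum over $j$, noting that $H_j\le s_1+s_2/n$ on $[1,n]$:

$$mG_n(s)\le(n+m-1)\Big(s_1+\frac{s_2}{n}\Big)+ns_2\frac{m(m-1)}2.\tag{12}$$

For the lower bound, let $\eta=s_2/(2n^3)$ and $\pi_j(z)=\eta(z^2+n^2+jm^2)$. At step $i$ of pass $j$, use the zero line if $i<m$. Otherwise use the tangent to $\pi_j$ at $z_0=i+1-m$, namely $\pi_j(z)-\eta(z-z_0)^2$. Its allocation is

$$q_1=\eta(n^2+jm^2-z_0^2)\in\Big[0,\frac{s_2}{2}\Big(m^2+\frac1n\Big)\Big],\qquad q_2=\frac{s_2z_0}{n}\in[0,s_2].$$

At $z=i$ this line lies $\eta(m-1)^2$ below $\pi_j$. The earlier tangents of the same pass lie at least $\eta m^2$ below $\pi_j$ there. So do all other earlier lines, because they lie below $\pi_{j-1}=\pi_j-\eta m^2$. Hence $\Delta_{j,i}\ge\eta(2m-1)$ for $i\ge m$, and

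$$G_n\Big(\frac{s_2}{2}\Big(m^2+\frac1n\Big),\,s_2\Big)\ge(n-m+1)\Big(m-\frac12\Big)s_2.\tag{13}$$

By (12) with $m=1$, the attainable functions $G_n/n$ are pointwise bounded. A subsequence converges, uniformly on compact sets, to an attainable $E$. Passing to the limit in (12) and (13) gives (10). $\square$

Lastly, we comment on related work and on the case of more goods.

Placing types on widely separated scales is an idea of Briest, Chawla, Kleinberg, and Weinberg (2015) and Hart and Nisan (2019). Psomas, Schvartzman, and Weinberg (2022) study essentially the function $G$ at unit supplies, under the name MenuGap. Following an earlier version of Hart and Nisan's paper, they also use repeated passes through a grid of directions. These papers compare optimal mechanisms with simple ones at fixed supplies. Lemma 3 needs matching upper and lower bounds as the supplies vary. We know of no earlier counterpart of (3) or (9).

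Theorem 2 also restricts revenue with four goods in unit supply. Let $v(S)$ be the optimal revenue from the set of goods $S$. Concavity and homogeneity make $v$ a market game, hence totally balanced (Shapley and Shubik 1969). For any two-good revenue function $V$ and $\lambda\ge2$, concavity gives $V(\lambda,1)\le V(1,1)+(\lambda-1)[V(2,1)-V(1,1)]$, and likewise for good 2. Substituting in (9) with $\lambda=\lambda'=47/2$ yields

$$V(2,1)+V(1,2)\ge\tfrac{94}{45}V(1,1).$$

By superadditivity, $v(\{1,3,4\})\ge V_{13}(\frac12,1)+V_{14}(\frac12,1)$, where $V_{ij}$ is the revenue function of goods $i$ and $j$. Adding this to the three analogous inequalities, we obtain for every prior

$$\sum_{|S|=3}v(S)\ \ge\ \frac{47}{45}\sum_{i\in\{1,2\}}\ \sum_{j\in\{3,4\}}v(\{i,j\}).$$

Total balancedness does not imply this inequality. In the glove game $v(S)=\min\{|S\cap\{1,2\}|,|S\cap\{3,4\}|\}$, which is totally balanced, both sums equal 4.

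The bound (3) can fail for a pair of goods when a third is present. Lemma 2 and identity (8) hold with the same proofs for $\theta=(x_2/x_1,x_3/x_1)$. Let $1/\delta$ be an integer, and make $1/\delta$ passes through $(\delta,\delta),(\delta,0),(0,\delta),(0,0)$. By (8), $G(s)\le s_1+s_2+2s_3$. When $s_1\ge(1+\delta)s_2$ and $s_2\ge s_3$, equality is attained by using in pass $j$ the allocations

$$((j-1)\delta s_2,s_2,s_3),\quad(j\delta s_2,s_2,0),\quad(j\delta s_2,0,s_3),\quad((j+1)\delta s_2,0,0),$$

and raising the very last one to $(s_1,0,0)$. With $\delta=1/20$ and $s=(1.2,1.1,1)$, the ratio $p_3/p_1$ therefore approaches $2$, whereas (3) would bound it by $1.25$.

We have not optimized the constants in Theorem 2. We also leave open whether $\min\{s_1,\dots,s_N\}$ is attainable for some $N\ge3$.

**References**

Briest, Patrick, Shuchi Chawla, Robert Kleinberg, and S. Matthew Weinberg (2015): Pricing lotteries, *Journal of Economic Theory* 156, pp. 144–174.

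Daskalakis, Constantinos, Alan Deckelbaum, and Christos Tzamos (2017): Strong Duality for a Multiple-Good Monopolist, *Econometrica* 85.3, pp. 735–767.

Gretsky, Neil E., Joseph M. Ostroy, and William R. Zame (2002): Subdifferentiability and the Duality Gap, *Positivity* 6, pp. 261–274.

Hart, Sergiu and Noam Nisan (2019): Selling multiple correlated goods: Revenue maximization and menu-size complexity, *Journal of Economic Theory* 183, pp. 991–1029.

Hart, Sergiu and Noam Nisan (2025): The Root of Revenue Continuity, arXiv:2507.15735.

Hart, Sergiu and Philip J. Reny (2015): Maximal revenue with multiple goods: Nonmonotonicity and other observations, *Theoretical Economics* 10, pp. 893–922.

Kleiner, Andreas and Alejandro Manelli (2019): Strong Duality in Monopoly Pricing, *Econometrica* 87.4, pp. 1391–1396.

Psomas, C. Alexandros, Ariel Schvartzman, and S. Matthew Weinberg (2022): On Infinite Separations Between Simple and Optimal Mechanisms, arXiv:2205.13039.

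Rockafellar, R. Tyrrell (1970): Convex Analysis. Princeton: Princeton University Press.

Shapley, Lloyd S. and Martin Shubik (1969): On market games, *Journal of Economic Theory* 1, pp. 9–25.
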